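# Kernel Reinforcement Learning without a Simulator: Matching Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel reinforcement learning models rewards and value functions in a reproducing kernel Hilbert space (RKHS). When a simulator can be queried at any state, the difficulty of the task is governed by the perturbational complexity of Long and Han (2022). They left open what happens when the learner can only run episodes. We show that the same quantity governs this case, and we determine the worst-case price of losing the simulator. Under a standard Bellman assumption, if $n$ simulator queries estimate the optimal value to accuracy of order $\varepsilon$, then $\tilde O((n^2+n\log A)/\varepsilon^2)$ episodes estimate it and find an $\varepsilon$-optimal policy. Here $A$ is the number of actions, and factors of the horizon are omitted. No eigenvalue decay or bounded density ratio is assumed. A lower bound based on discrete Gaussians shows that the square and the factor $\varepsilon^{-2}$ are simultaneously necessary. It also shows that the gap between the known simulator bounds cannot be closed in terms of perturbational complexity. For two-layer networks, in contrast, a simulator can help exponentially.

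## 1 Introduction

Reinforcement learning (RL) with kernel function approximation seeks a good policy when rewards and value functions lie in an RKHS. In supervised learning, a bounded RKHS norm is enough for a dimension-free rate. In RL it is not, because a function fitted under one distribution must be accurate under the distributions of many policies.

Long and Han (2022) measured this mismatch by the *perturbational complexity* $\Delta(\eta)$. It is the largest effect on a policy's value of a unit-norm function that has size $\eta$ under the best sampling distribution. It is small when the kernel's eigenvalues decay quickly, and also when density ratios are bounded. With $n$ simulator queries, they bounded the error in estimating the optimal value from below by order $\Delta(n^{-1/2})$ and from above by order $\Delta(n^{-1/4})$. They asked whether these bounds can be matched, whether their Bellman closure assumption can be relaxed or is needed, and what holds with episodic access only.

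The last question is our main subject. The best sampling distribution depends on the unknown dynamics, and it may be supported on states that no policy visits. An episodic learner therefore cannot imitate the simulator algorithm.

We prove the following.

1. **Episodes suffice.** One algorithm, which knows neither the dynamics nor $\Delta$, has error $\tilde O(\inf_\eta\{\Delta(\eta)+\eta^{-2}T^{-1/2}\})$ after $T$ episodes, up to the dependence on the horizon and on $\log A$. It also certifies its error with a confidence interval.
2. **The worst-case price is a square times $\varepsilon^{-2}$.** This price suffices for every family of MDPs that satisfies the Bellman assumption, and some families require it, up to logarithms.
3. **The simulator gap is real.** Two families with exactly the same $\Delta$ have simulator complexities of about $d$ and at least $d^2$.
4. **The role of the assumptions.** Closure can be replaced by realizability of $Q^*$ and $V^*$. The episodic bound fails if the Bellman assumption is dropped, or if the RKHS is replaced by the Barron space.

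| Worst-case error when $\Delta(\eta)\le\eta^\alpha$ | Previous lower bound | Previous upper bound | This work |
|---|---|---|---|
| $n$ simulator queries | $n^{-\alpha/2}$ | $n^{-\alpha/4}$ | $\tilde\Theta(n^{-\alpha/4})$ |
| $T$ episodes | $T^{-\alpha/2}$ | open | $\tilde\Theta(T^{-\alpha/(2\alpha+4)})$ |

*Table 1: Rates for $\alpha\in(0,1]$ and a fixed horizon. The previous bounds are those of Long and Han (2022). See Corollary 7.3.*

**Outline.** Section 2 sets up the problem and Section 3 reviews earlier work. Section 4 gives two views of perturbational complexity, and Section 5 gives the concentration inequality we need. The upper bound is in Section 6 and the lower bounds are in Section 7. Proofs are in the Appendix.

## 2 Background, Bellman Assumption, Problem Setting

Consider an MDP with horizon $H$, state space $\mathcal S$, compact action set $\mathcal A$, a known initial distribution $\mu$, and unknown transitions $P=(P_h)$. Write $z=(s,a)$. The reward observed at step $h$ is $r_h(z_h)$ plus independent $N(0,1)$ noise. Let $J(\pi)$ be the expected total reward of a policy $\pi$, and let $J^*$, $Q_h^*$, $V_h^*$ be the optimal values.

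Let $\mathcal H$ be the separable RKHS of a continuous kernel $k$ with $k(z,z)\le1$. Its norm is $\|\cdot\|$ and its feature map is $\phi(z)=k(z,\cdot)$. We assume $\|r_h\|\le1$. The Bellman operator is
$$\mathcal T_hq(z)=r_h(z)+\mathbb E_{s'\sim P_h(\cdot|z)}\max_a q(s',a).$$

**Assumption 2.1 (Bellman Assumption).** For a known $B\ge1$ we have $\|Q_h^*\|\le B$ for all $h$, and one of the following is known to hold.

- **(a) Closure.** $\|\mathcal T_hq\|\le2B$ whenever $h<H$ and $\|q\|\le B$.
- **(b) Realizability.** For $h\ge2$, the function $(s,a)\mapsto V_h^*(s)$ has norm at most $B$.

Case (a) is the type of condition used by Long and Han. For example, it holds with $B=H$ if $\|\mathcal T_hq\|\le\|q\|+1$ for all $q$.

Following Long and Han, for a distribution $\nu$ on $\mathcal S\times\mathcal A$ and $\eta>0$ define
$$R_P(\nu,\eta)=\sup_{\pi,h}\ \sup\Big\{|\mathbb E_\pi g(z_h)|:\ \|g\|\le1,\ \|g\|_{L^2(\nu)}\le\eta\Big\},\qquad \Delta_P(\eta)=\inf_\nu R_P(\nu,\eta).$$

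As in their work, a *family* consists of all MDPs with transitions in a given set $\mathcal P$ and arbitrary rewards with $\|r_h\|\le1$. A *simulator query* returns a reward and a next state for any chosen $(h,s,a)$. An *episode* runs a policy from $\mu$. Let $n_{\rm sim}(\varepsilon)$ be the least positive number of adaptive queries with which some algorithm estimates $J^*$ within $\varepsilon$, with probability at least $4/5$, on every member of the family. Define $n_{\rm ep}(\varepsilon)$ in the same way with episodes. An episode can be simulated, so $n_{\rm sim}(\varepsilon)\le Hn_{\rm ep}(\varepsilon)$.

**Goal.** *Find the best bounds on $n_{\rm ep}$, in terms of $\Delta_P$ and in terms of $n_{\rm sim}$, that hold for all kernels and all families satisfying Assumption 2.1.*

**Notation.** The budget is $T$ episodes, the confidence parameter is $\delta\in(0,1/2]$, and $\iota=\log(2HT/\delta)$. The letters $c_0$ and $C$ denote universal constants. All selections are taken to be measurable.

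In case (a), $A$ is an integer such that each set $\{\phi(s,a):a\in\mathcal A\}$ has a $(1/T)$-net of at most $A$ of its points. One may take $A=|\mathcal A|$ for finite action sets. If $\phi$ is uniformly Lipschitz in a $p$-dimensional action, then $\log A=O(p\log T)$. In case (b) we set $A=1$.

For $q=(q_1,\dots,q_H)$, put $v_h^q(s)=\max_aq_h(s,a)$, and set $q_{H+1}=0$. Let $\pi_q$ be the greedy policy. The class $\mathcal Q$ consists of all $q$ with $\|q_h\|\le B$ for every $h$. In case (b) we also require $\|v_h^q\|\le B$ for $h\ge2$. In both cases $Q^*\in\mathcal Q$.

## 3 Related Work

**Kernel RL.** Episodic guarantees are usually stated through the maximal information gain or the smoothness of the kernel (Yang et al., 2020; Hu and Simchi-Levi, 2026). They deteriorate when the eigenvalues decay slowly, as is typical in high dimension. Long and Han (2022, 2023) treat this regime with a simulator. We know of no earlier episodic upper bound in terms of $\Delta$.

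**Average Bellman Errors.** Optimism under constraints on average Bellman errors is due to Jiang et al. (2017). Dong et al. (2020) obtain low regret by running a policy until its predicted value is refuted. The closest analysis to ours is that of bilinear classes (Du et al., 2021), which covers versions of both cases of Assumption 2.1 and uses a determinant potential. See also Jin et al. (2021). We use all of these ideas. Those works assume a bound on a rank or an information gain. We derive the needed control from the existence of a good simulator algorithm, and we prove a concentration bound in which $\log A$ enters additively.

**Coverage and Simulators.** Xie et al. (2023) show that, under closure, the existence of a distribution with bounded density ratios suffices for online RL. They also show that a weaker condition, stated through Bellman residuals, is insufficient for general function classes. Small $\Delta$ is a condition of this weaker kind, and we show that it suffices for RKHS balls. Wang et al. (2021) separate simulators from episodes exponentially when only $Q^*$ is realizable.

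**Confidence Bounds from Bellman Losses.** Feng et al. (2021) bound a policy's value by optimizing over functions with a small kernel Bellman loss (Feng et al., 2019). They prove concentration of this loss for a fixed function under dependent data. We use this construction for the upper end of our interval, and we need its concentration uniformly over $\mathcal Q$.

**Lower Bounds.** The $d^2/\varepsilon^2$ cost of finding a good action in a linear bandit is classical (Dani et al., 2008). It does not apply to estimating the optimal value, which can be much cheaper (Kong et al., 2020). Our hard instance estimates an $\ell_1$ norm. For fixed designs this is done by comparing two priors (Lepski et al., 1999; Cai and Low, 2011). To handle adaptive queries we use lattice smoothing (Banaszczyk, 1993; Micciancio and Regev, 2007), with a packing argument that appears in Chung et al. (2013).

## 4 Two Views of Perturbational Complexity

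### 4.1 The Primal View: Undetectable Rewards

A reward function that is small on the queried points cannot be told apart from zero. The next statement is the lower bound of Long and Han, with constants adjusted to our definitions.

**Proposition 4.1.** *If $n=n_{\rm sim}(\varepsilon)$, then $\Delta_P(n^{-1/2})\le2\varepsilon$ for every $P\in\mathcal P$.*

### 4.2 The Dual View: Volume of Policy Embeddings

Embed each policy as $m^\pi=(\mathbb E_\pi\phi(z_h))_{h\le H}\in\mathcal H^H$. Let $\Sigma_\nu=\mathbb E_\nu[\phi\otimes\phi]$, whose trace is at most one, and define
$$\Gamma(\nu,\eta)=1+\log\det(I+\eta^{-2}\Sigma_\nu)\le1+\eta^{-2}.$$
Determinants are Fredholm determinants.

**Lemma 4.2.** *For any $\nu$ and $\eta$, any finite sequence of policies $\pi_j$, and any scalars $c_j$,*
$$\log\det\Big(I+\sum_jc_j^2\,m^{\pi_j}\otimes m^{\pi_j}\Big)\le H\big(\Gamma(\nu,\eta)-1\big)+H\,R_P(\nu,\eta)^2\sum_jc_j^2 .$$

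The left side does not involve $\nu$. A good sampling distribution thus limits the volume spanned by the policies, even if the learner can never sample from it.

## 5 Concentration Inequality of the Batch Bellman Loss

For episode $t$ with total observed reward $Y_t$, define the residual
$$\ell_t(q)=\sum_{h=1}^Hq_h(z_{t,h})-\sum_{h=2}^Hv_h^q(s_{t,h})-Y_t .$$
Its mean is linear in the embedding of the policy. This is the bilinear structure of Du et al. (2021), summed over the steps.

**Lemma 5.1.** *Under Assumption 2.1, each $q\in\mathcal Q$ has a $g^q\in\mathcal H^H$ with $\|g^q\|\le G:=4B\sqrt H$ such that $\mathbb E_\pi\ell(q)=\langle m^\pi,g^q\rangle$ for all $\pi$. Moreover $g^{Q^*}=0$, and*
$$\langle m^{\pi_q},g^q\rangle=\mathbb E_\mu v_1^q-J(\pi_q).\tag{1}$$

Suppose the $T$ episodes are collected in batches. The policy $\pi^{(b)}$ and size $n_b$ of batch $b$ may depend arbitrarily on earlier batches. Define
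$$Z_b(q)=\frac1{\sqrt{n_b}}\sum_{t\in\text{batch }b}\ell_t(q),\qquad Z_b^*(q)=\sqrt{n_b}\,\langle m^{\pi^{(b)}},g^q\rangle,\qquad L_b(q)=\Big(\sum_{c\le b}Z_c(q)^2\Big)^{1/2}.$$
The loss $L_b$ is a kernel Bellman loss. Its kernel equals $1/n_c$ on pairs of episodes in the same batch $c$, and zero on other pairs.

**Theorem 5.2.** *There is a constant $c_0\ge1$ such that, with probability at least $1-\delta$, for every batch $b$ and every $q\in\mathcal Q$,*
$$\Big(\sum_{c\le b}\big(Z_c(q)-Z_c^*(q)\big)^2\Big)^{1/2}\le c_0BH\sqrt{b+\iota^2\log A+\iota^3}.\tag{2}$$

The bound does not depend on the dimension or the spectrum of the kernel. Treating the batches separately would give $b\log A$ under the root. We pay for uniformity in $q$ only once by writing the left side as a supremum of martingales with predictable weights.

## 6 Episodic Confidence Bounds for the Optimal Value

### 6.1 The Algorithm

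Set $\beta_j=2c_0BH\iota^{3/2}\sqrt{j+\log A}$.

> **Algorithm 1.** For phases $j=1,2,\dots$, until $T$ episodes are used:
>
> 1. Let $L(q)$ be the loss on all earlier batches, and let
> $$U_j=\sup\{\mathbb E_\mu v_1^q:\ q\in\mathcal Q,\ L(q)\le\beta_j\}.$$
> Choose a feasible $q^j$ with objective at least $U_j-1/T$. If nothing is feasible, choose any $q^j\in\mathcal Q$.
> 2. Run $\pi_{q^j}$ in batches of sizes $1,2,4,\dots$, shortening a batch if the budget requires it. End the phase after the first batch $b$ with $Z_b(q^j)>5\beta_j$.
>
> **Output:** $\hat J^+=\min_jU_j$ and $\hat J^-=\frac1T\sum_tY_t-2H\sqrt{\iota/T}$.

### 6.2 Length of the Interval

**Theorem 6.1.** *Suppose the MDP satisfies Assumption 2.1, and let $\pi_t$ be the policy used in episode $t$. With probability at least $1-2\delta$,*
$$\hat J^-\le\frac1T\sum_{t=1}^TJ(\pi_t)\le J^*\le\hat J^+,$$
*and, simultaneously for all $\nu$ and $\eta$, with $\Gamma=\Gamma(\nu,\eta)$,*
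$$\hat J^+-\hat J^-\le96BH\,R_P(\nu,\eta)+CBH^2\iota^{3/2}\sqrt{\frac{\Gamma^2+\Gamma\log A}{T}}.\tag{3}$$
*In particular, for every $N\ge1$,*
$$\hat J^+-\hat J^-\le96BH\,\Delta_P(N^{-1/2})+CBH^2\iota^{3/2}\sqrt{\frac{N^2+N\log A}{T}}.\tag{4}$$

The length of the interval bounds the estimation error, the average regret, and the suboptimality of the uniform mixture of the $\pi_t$. The interval is valid whether or not $\Delta_P$ is small.

The proof counts phases. A phase ends only when its policy exposes a residual that earlier batches did not constrain. This multiplies the determinant in Lemma 4.2 by a constant factor. The lemma then implies that there are $O(H\Gamma)$ phases, unless the error is already of order $R_P(\nu,\eta)$.

### 6.3 The Price of Removing the Simulator

**Corollary 6.2.** *Suppose all members of a family satisfy Assumption 2.1(a) with $A=|\mathcal A|<\infty$, or all satisfy Assumption 2.1(b). Let $n=n_{\rm sim}(\varepsilon/(400BH))$. Then*
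$$n_{\rm ep}(\varepsilon)=\tilde O\Big(B^2H^4\,\frac{n^2+n\log A}{\varepsilon^2}\Big),$$
*and this many episodes also yield an $\varepsilon$-optimal mixture policy.*

To see this, take $N=n$ and $\delta=1/10$ in (4). By Proposition 4.1, the first term is below $\varepsilon/2$. The stated budget makes the second term at most $\varepsilon/2$.

When $B$, $H$ and $\log A$ are polynomially bounded, three properties of a family are therefore equivalent: polynomial decay of $\sup_P\Delta_P$, polynomial simulator complexity, and polynomial episodic complexity.

## 7 Lower Bounds

### 7.1 Two Families with the Same Perturbational Complexity

Fix an integer $d$ and $\kappa\in(0,1]$. Take $H=1$, actions $v\in\{\pm1\}^d$, initial state $s_0$, and the linear kernel of the features
$$\phi(s_0,v)=\kappa v/\sqrt d,\qquad\phi(s_1,v)=v/\sqrt d .$$
Call this family $\mathcal M_{\rm dense}$. The family $\mathcal M_{\rm coord}$ has $d$ further states, at which every action has feature $e_1,\dots,e_d$ respectively. In both families $r=\langle\theta,\phi\rangle$ with $\|\theta\|_2\le1$, and
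$$J^*=\kappa\|\theta\|_1/\sqrt d .$$
Both cases of Assumption 2.1 hold with $B=1$.

**Theorem 7.1.** *Let $d$ exceed a universal constant, and put $\varepsilon=\kappa/(500\log(200d))$. Then:*

1. *Both families have $\Delta(\eta)=\kappa\min\{1,\eta\sqrt d\}$.*
2. *Both families have $n_{\rm ep}(\varepsilon)>d^2/\kappa^2$.*
3. *$\mathcal M_{\rm dense}$ has $n_{\rm sim}(\varepsilon)>d^2$.*
4. *$\mathcal M_{\rm coord}$ has $d\le n_{\rm sim}(\varepsilon/400)\le Cd\log^4d$.*

By parts 2 and 4, the family $\mathcal M_{\rm coord}$ satisfies
$$n_{\rm ep}(\varepsilon)\ge\frac{n^2+n\log|\mathcal A|}{C\varepsilon^2\log^{10}d},\qquad n=n_{\rm sim}(\varepsilon/400).$$
Since $d$ and $\kappa$ vary independently, Corollary 6.2 is sharp jointly in $n$ and $\varepsilon$, up to logarithms. By parts 1, 3 and 4, no function of $\Delta$ alone can narrow the quadratic gap between the simulator bounds of Long and Han, except by logarithms.

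The main step is that adaptive measurements cannot locate a fine lattice unless they put a large total weight on some coordinate.

**Lemma 7.2.** *Let $\tau^{-2}=\log(200d)$. For $c\in\{0,1/2\}$, let $p_c$ be the distribution on $\tau(\mathbb Z+c)^d$ with mass proportional to $e^{-\|u\|_2^2/2}$. An algorithm adaptively chooses $x_1,\dots,x_n\in\mathbb R^d$, always with $\sum_tx_{t,i}^2\le1$ for each $i$. It observes $y_t=\langle x_t,u\rangle$ plus independent $N(0,1)$ noise. Then the laws of its transcript under $u\sim p_0$ and $u\sim p_{1/2}$ are within $1/49$ in total variation.*

**Corollary 7.3.** *Fix $\alpha\in(0,1]$, $B$ and $H$. Among problems satisfying Assumption 2.1, $\Delta_P(\eta)\le\eta^\alpha$ and $\log A\le T^{1/(\alpha+2)}$, the error after $T$ episodes is $\tilde O(T^{-\alpha/(2\alpha+4)})$. This exponent is optimal already for $H=1$. With $n$ simulator queries, the worst-case error under $\Delta_P(\eta)\le\eta^\alpha$ is $\Omega(n^{-\alpha/4}/\log n)$.*

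The episodic lower bounds also apply, up to constants, to finding a good policy with probability $9/10$. Indeed, $O(\varepsilon^{-2})$ further episodes evaluate the policy that was found.

### 7.2 The Role of the Assumptions

The simulator results of Long and Han also apply to the Barron space of two-layer networks. Its unit ball $\mathcal B$ is the closed convex hull of the functions $\pm(\langle w,x\rangle+b)_+$ on $[0,1]^d$ with $\|w\|_1+|b|\le1$. The episodic bound does not extend to it.

**Proposition 7.4.** *Replace the RKHS ball by $\mathcal B$, with $d\ge2$. There is a family with $H=1$ and $d$ actions such that $\Delta(\eta)\le2\eta^{2/3}$ for $\eta\le1$, $n_{\rm sim}(1/4)=O(\log d)$, and $n_{\rm ep}(1/4)>d$.*

In an RKHS, some condition linking the dynamics to the kernel is also needed.

**Proposition 7.5.** *Without Assumption 2.1, for every $H\ge2$ there is a family with two actions and a one-dimensional RKHS such that $\Delta_P(\eta)\le\eta$, $n_{\rm sim}(1/4)=O(1)$, and $n_{\rm ep}(1/4)\ge2^{H-2}$.*

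## 8 Conclusion and Future Directions

Perturbational complexity determines whether kernel RL has polynomial sample complexity, with or without a simulator. In the worst case, removing the simulator squares the cost and multiplies it by $\varepsilon^{-2}$.

Several questions remain. Our bounds concern samples only, and Algorithm 1 solves a nonconvex program. We have not optimized the dependence on $H$. For policy search, our bound is sharp in terms of $\Delta$, but we do not know whether it is sharp in terms of the simulator cost of policy search. Finally, Theorem 7.1 shows that a characterization of each individual family up to logarithms would need a finer quantity than $\Delta$.

## References

- W. Banaszczyk. New bounds in some transference theorems in the geometry of numbers. *Math. Annalen*, 1993.
- S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.
- T. Cai, M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.
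- K.-M. Chung, D. Dadush, F.-H. Liu, C. Peikert. On the lattice smoothing parameter problem. *CCC*, 2013.
- V. Dani, T. Hayes, S. Kakade. Stochastic linear optimization under bandit feedback. *COLT*, 2008.
- K. Dong, J. Peng, Y. Wang, Y. Zhou. $\sqrt n$-regret for learning in Markov decision processes with function approximation and low Bellman rank. *COLT*, 2020.
- S. Du, S. Kakade, J. Lee, S. Lovett, G. Mahajan, W. Sun, R. Wang. Bilinear classes: A structural framework for provable generalization in RL. *ICML*, 2021.
- Y. Feng, L. Li, Q. Liu. A kernel loss for solving the Bellman equation. *NeurIPS*, 2019.
- Y. Feng, Z. Tang, N. Zhang, Q. Liu. Non-asymptotic confidence intervals of off-policy evaluation: Primal and dual bounds. *ICLR*, 2021.
- H. Hu, D. Simchi-Levi. Minimax regret for Sobolev kernel-based reinforcement learning. arXiv:2610.34045, 2026.
- N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, R. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*, 2017.
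- C. Jin, Q. Liu, S. Miryoosefi. Bellman eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. *NeurIPS*, 2021.
- W. Kong, G. Valiant, E. Brunskill. Sublinear optimal policy value estimation in contextual bandits. *AISTATS*, 2020.
- O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields*, 1999.
- J. Long, J. Han. Perturbational complexity by distribution mismatch: A systematic analysis of reinforcement learning in reproducing kernel Hilbert space. *Journal of Machine Learning*, 2022. arXiv:2111.03469.
- J. Long, J. Han. Reinforcement learning with function approximation: From linear to nonlinear. arXiv:2302.09703, 2023.
- D. Micciancio, O. Regev. Worst-case to average-case reductions based on Gaussian measures. *SIAM J. Comput.*, 2007.
- A. Rakhlin, K. Sridharan, A. Tewari. Sequential complexities and uniform martingale laws of large numbers. *Probab. Theory Relat. Fields*, 2015.
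- Y. Wang, R. Wang, S. Kakade. An exponential lower bound for linearly realizable MDPs with constant suboptimality gap. *NeurIPS*, 2021.
- T. Xie, D. Foster, Y. Bai, N. Jiang, S. Kakade. The role of coverage in online reinforcement learning. *ICLR*, 2023.
- Z. Yang, C. Jin, Z. Wang, M. Wang, M. Jordan. Provably efficient reinforcement learning with kernel and neural function approximations. *NeurIPS*, 2020.
- T. Zhang. Covering number bounds of certain regularized linear function classes. *JMLR*, 2002.

# Appendix

## A Proofs of Proposition 4.1 and Lemmas 4.2 and 5.1

**Proof of Proposition 4.1.** Fix $P$ and a successful algorithm with $n$ queries. Let $\nu$ be the expected empirical distribution of its queried pairs when all mean rewards are zero.

Suppose $R_P(\nu,n^{-1/2})>2\varepsilon$. After a change of sign, there are $g$, $h$ and $\pi$ with $\|g\|\le1$, $\|g\|_{L^2(\nu)}^2\le1/n$ and $\mathbb E_\pi g(z_h)>2\varepsilon$. The MDP with reward $g$ at step $h$ and zero elsewhere has $J^*>2\varepsilon$.

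By the chain rule, the KL divergence from the zero-reward transcript to this one is at most $n\|g\|^2_{L^2(\nu)}/2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. But the event $|\hat J|\le\varepsilon$ has probability at least $4/5$ in the first MDP and at most $1/5$ in the second. This is a contradiction. ∎

**Proof of Lemma 4.2.** Let $M_0=I+\eta^{-2}\Sigma_\nu$ and $R=R_P(\nu,\eta)$. If $\langle g,M_0g\rangle\le1$, then $\|g\|\le1$ and $\|g\|_{L^2(\nu)}\le\eta$. Hence
$$\|m_h^\pi\|_{M_0^{-1}}=\sup_{\langle g,M_0g\rangle\le1}\langle m_h^\pi,g\rangle\le R .$$
Let $M$ be the direct sum of $H$ copies of $M_0$, and let $X=\sum_jc_j^2m^{\pi_j}\otimes m^{\pi_j}$. Since $I\preceq M$,
$$\log\det(I+X)\le\log\det(M+X)=\log\det M+\log\det(I+M^{-1/2}XM^{-1/2}).$$
The first term equals $H(\Gamma-1)$. The second is at most $\operatorname{tr}(M^{-1}X)\le HR^2\sum_jc_j^2$. ∎

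**Proof of Lemma 5.1.** In case (a), take $g_h^q=q_h-\mathcal T_hq_{h+1}$, which has norm at most $3B$. Conditioning on $z_h$ gives $\mathbb E_\pi\ell(q)=\sum_h\mathbb E_\pi g_h^q(z_h)$.

In case (b), the Bellman equation gives $\mathbb E_\pi\ell(Q^*)=0$. Subtracting this from $\mathbb E_\pi\ell(q)$ gives the same identity with
$$g_h^q=(q_h-Q_h^*)-\mathbf 1\{h\ge2\}(v_h^q-V_h^*),$$
which has norm at most $4B$.

In both cases $g^{Q^*}=0$. Under $\pi_q$ we have $q_h(z_h)=v_h^q(s_h)$, so $\ell(q)=v_1^q(s_1)-Y$. This proves (1). ∎

## B Proof of the Concentration Bound in Theorem 5.2

The following lemma uses sequential symmetrization and chaining (Rakhlin et al., 2015). Its covers are built from a mistake bound, as in Zhang (2002) and Ben-David et al. (2009).

**Lemma B.1.** *Let $\xi_1,\dots,\xi_T$ be a random sequence, and let $w_t$ be predictable weights with $\sum_tw_t^2\le1$. Let $X(\xi)$ be a list of $A$ points in the unit ball of $\mathcal H$, and put $F(\theta,\xi)=\max_{x\in X(\xi)}\langle\theta,x\rangle$. Define*
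$$S=\sup_{\|\theta\|\le1}\sum_tw_t\big(F(\theta,\xi_t)-\mathbb E_{t-1}F(\theta,\xi_t)\big).$$
*Let $m=\lceil\log_2(2T)\rceil$ and $a_0=1+12m\sqrt{\log(4AT+1)}$. Then $\mathbb P(S>a_0+9\sqrt u)\le e^{-u}$ for all $u>0$.*

**Proof.** *Symmetrization.* At time $t$, draw two independent copies $\xi_t^+,\xi_t^-$ from the conditional law of $\xi_t$. Then draw a fair sign $\epsilon_t$ and set $\xi_t=\xi_t^{\epsilon_t}$. Given the whole sequence $(\xi_t)$, the unused copy at time $t$ still has that conditional law. Put
$$D_t(\theta)=F(\theta,\xi_t^+)-F(\theta,\xi_t^-),\qquad S'=\sup_{\|\theta\|\le1}\sum_tw_t\epsilon_tD_t(\theta).$$
Then $S\le\mathbb E[S'\mid\xi_1,\dots,\xi_T]$. By Jensen's inequality, $\mathbb Ee^{\lambda S}\le\mathbb Ee^{\lambda S'}$ for $\lambda\ge0$.

*Covers.* Read the $2AT$ points of the lists $X(\xi_t^\pm)$ in time order. Fix $\theta$ and a level $k\ge0$, and start from $\theta'=0$. At a point $x$, while $|\langle\theta-\theta',x\rangle|>2^{-k}$, add $2^{-k}\operatorname{sign}(\langle\theta-\theta',x\rangle)\,x$ to $\theta'$. Then predict $\langle\theta',x\rangle$.

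Each update decreases $\|\theta-\theta'\|^2$ by at least $4^{-k}$, so there are at most $4^k$ updates. Call their positions and signs the *record*. There are at most $(4AT+1)^{4^k}$ possible records.

Any fixed record defines predictions that depend only on the points read so far. Substituting them into $D_t$ gives a variable $D_t^k$ that is determined before $\epsilon_t$ is drawn. For the record of $\theta$, we have $|D_t^k-D_t(\theta)|\le2\cdot2^{-k}$ and $D_t^0=0$.

*Chaining.* For each pair of records at levels $k$ and $k-1$, clip $D_t^k-D_t^{k-1}$ to $[-\sigma_k,\sigma_k]$, where $\sigma_k=6\cdot2^{-k}$. Clipping has no effect on the two records of the same $\theta$. Multiplying by $w_t\epsilon_t$ and summing over $t$ gives a $\sigma_k$-sub-Gaussian variable.

Let $S_k$ be the maximum of these variables. There are at most $M_k=(4AT+1)^{2\cdot4^k}$ of them. Since $\sum_t|w_t|\le\sqrt T$, telescoping gives $S'\le1+\sum_{k=1}^mS_k$.

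We have $\log\mathbb Ee^{\lambda S_k}\le\log M_k+\lambda^2\sigma_k^2/2$. Use this bound for $\lambda\ge\lambda_0:=\sqrt{2\log M_k}/\sigma_k$, and use convexity between $0$ and $\lambda_0$. For all $\lambda\ge0$ this gives
$$\log\mathbb Ee^{\lambda S_k}\le\lambda\sigma_k\sqrt{2\log M_k}+\lambda^2\sigma_k^2/2 .$$
Here $\sigma_k\sqrt{2\log M_k}=12\sqrt{\log(4AT+1)}$ and $\sum_k\sigma_k\le6$. Hölder's inequality with weights proportional to $\sigma_k$ yields $\log\mathbb Ee^{\lambda S'}\le\lambda a_0+18\lambda^2$. The Chernoff bound finishes the proof. ∎

**Proof of Theorem 5.2.** Fix $b\le T$ and a unit vector $\omega\in\mathbb R^b$. Give episode $t$ the weight $w_t=\omega_c/\sqrt{n_c}$ if it lies in a batch $c\le b$, and weight zero otherwise. Batch sizes are chosen before the batch starts, so these weights are predictable. Also $\sum_tw_t^2\le1$, and
$$\sum_{c\le b}\omega_c\big(Z_c(q)-Z_c^*(q)\big)=\sum_tw_t\big(\ell_t(q)-\mathbb E_{t-1}\ell_t(q)\big),\tag{5}$$
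where batches that never occur contribute zero.

The residual has $2H$ terms, which we bound separately.

- Each $q_h(z_{t,h})$ equals $B\,F(q_h/B,\xi_t)$, where $\xi_t$ is the episode and the list has one point. In case (b), each $v_h^q(s_{t,h})$ has the same form with $\theta=v_h^q/B$.
- In case (a), $v_h^q(s_{t,h})$ is within $B/T$ of $B\,F(q_h/B,\xi_t)$, where the list is the net at $s_{t,h}$. Each such replacement changes (5) by at most $2B$.
- The centered reward $Y_t-\mathbb E_{t-1}Y_t$ is conditionally sub-Gaussian with variance proxy $H^2+H\le2H^2$.

Apply Lemma B.1 with weights $\pm w_t$ to the terms that depend on $q$, and the Chernoff bound to the reward. With probability at least $1-2He^{-u}$, the supremum of (5) over $q$ is at most
$$2BH(a_0+2+9\sqrt u)+2H\sqrt u .$$

Take $u=b\log5+\iota$. Apply a union bound over $b\le T$ and over a $(1/2)$-net of the unit sphere of $\mathbb R^b$ with at most $5^b$ points. The total failure probability is at most $\delta$. The norm of a vector is at most twice its largest inner product with the net. Since $a_0\le C\iota\sqrt{\log A+\iota}$, we obtain (2). ∎

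## C Proof of Theorem 6.1

We work on the event of Theorem 5.2 and on the event
$$\Big|\sum_t\big(Y_t-J(\pi_t)\big)\Big|\le2H\sqrt{T\iota}.\tag{6}$$
The latter has probability at least $1-\delta$, by the sub-Gaussian bound on $Y_t$ used above.

**Validity.** A phase has at most $\log_2(2T)\le2\iota$ batches. Up to the end of phase $j$, the right side of (2) is therefore at most $\beta_j$. Since $g^{Q^*}=0$, the function $Q^*$ is always feasible, and $U_j\ge J^*$. Together with (6), this proves the first claim.

**Cost of a phase.** Write $g_j=g^{q^j}$, $m_j=m^{\pi_{q^j}}$ and $\gamma_j=\langle m_j,g_j\rangle$. By (1),
$$U_j-J(\pi_{q^j})\le\gamma_j+1/T .$$
Let $T_j$ be the length of phase $j$. If the phase has at least two batches, its penultimate batch has size $n'\ge T_j/4$ and did not end the phase. Hence $\sqrt{n'}\gamma_j\le6\beta_j$, and
$$T_j\gamma_j\le12\beta_j\sqrt{T_j}.$$
If the phase has one batch, then $T_j=1$ and $\gamma_j\le B+H\le\beta_j$, so the same bound holds.

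Let $K$ be the number of phases. Summing over phases, and using Cauchy–Schwarz and (6),
$$\hat J^+-\hat J^-\le12\beta_K\sqrt{K/T}+1/T+4H\sqrt{\iota/T}.\tag{7}$$

**Number of phases.** Let $\mathcal I=\{j:K/2\le j\le K-1\}$, which has $\lfloor K/2\rfloor$ elements. Each phase $j\in\mathcal I$ was ended by the test, and $\beta_K^2\le2\beta_j^2$. Let $\bar n_j$ be the size of its last batch. The test, the feasibility of $q^j$, and (2) give
$$\bar n_j\langle m_j,g_j\rangle^2\ge16\beta_j^2,\qquad\sum_{i\in\mathcal I,\,i<j}\bar n_i\langle m_i,g_j\rangle^2\le4\beta_j^2 .$$

Put $x_j=(G/\beta_K)\sqrt{\bar n_j}\,m_j$ and $W_j=I+\sum_{i\in\mathcal I,\,i<j}x_i\otimes x_i$. Then
$$\|g_j\|_{W_j}^2\le G^2+\frac{4G^2\beta_j^2}{\beta_K^2}\le\frac{6G^2\beta_j^2}{\beta_K^2},\qquad\langle x_j,g_j\rangle^2\ge\frac{16G^2\beta_j^2}{\beta_K^2}.$$
By Cauchy–Schwarz, $\|x_j\|^2_{W_j^{-1}}\ge8/3$. Adding $x_j\otimes x_j$ to $W_j$ thus multiplies its determinant by at least $11/3>e$.

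Fix any $\nu$ and $\eta$, and write $R=R_P(\nu,\eta)$. Lemma 4.2, together with $\sum_j\bar n_j\le T$ and $G^2=16B^2H$, gives
$$\lfloor K/2\rfloor\le H(\Gamma-1)+\frac{16B^2H^2R^2T}{\beta_K^2},\qquad\text{so}\qquad K\le2H\Gamma+\frac{32B^2H^2R^2T}{\beta_K^2}.$$

There are two cases. If $K>4H\Gamma$, then $\beta_K^2K\le64B^2H^2R^2T$, and the first term of (7) is at most $96BHR$. If $K\le4H\Gamma$, that term is at most $CBH^2\iota^{3/2}\sqrt{(\Gamma^2+\Gamma\log A)/T}$. The other terms of (7) are absorbed into the latter expression. This proves (3).

For (4), set $\eta=N^{-1/2}$, use $\Gamma\le2N$, and take the infimum over $\nu$. ∎

## D Proofs of the Lower Bounds

### D.1 Proof of Lemma 7.2

For a transcript, put $b=\sum_ty_tx_t$ and $M=I+\sum_tx_tx_t^\top$, so that $M_{ii}\le2$. Define
$$f_{b,M}(u)=\exp\big(\langle b,u\rangle-u^\top Mu/2\big).$$
Even for an adaptive randomized algorithm, the likelihood of the transcript given $u$ equals $f_{b,M}(u)/f_{0,I}(u)$ times a factor that does not depend on $u$.

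Let $\mathbb P_c$ be the transcript law under $p_c$, and let $\mathbb P_{\rm G}$ be the law under $u\sim N(0,I)$. Then
$$\frac{d\mathbb P_c}{d\mathbb P_{\rm G}}=\frac{\Psi_c(b,M)}{\Psi_c(0,I)},\qquad\Psi_c(b,M)=\frac{\tau^d\sum_{u\in\tau(\mathbb Z+c)^d}f_{b,M}(u)}{\int f_{b,M}(u)\,du}.$$
The Fourier transform satisfies $|\hat f_{b,M}(w)|=\hat f_{b,M}(0)\,e^{-w^\top M^{-1}w/2}$. With $\Lambda=(2\pi/\tau)\mathbb Z^d$, Poisson summation gives
$$|\Psi_c(b,M)-1|\le\rho:=\sum_{w\in\Lambda\setminus\{0\}}e^{-w^\top M^{-1}w/2}.$$

To bound $\rho$, let $\zeta\sim N(0,M)$ and let $E$ be the open cube $(-\pi/\tau,\pi/\tau)^d$. Since $E$ is symmetric,
$$\mathbb P(\zeta\in w+E)=e^{-w^\top M^{-1}w/2}\,\mathbb E\big[\cosh(w^\top M^{-1}\zeta)\mathbf 1\{\zeta\in E\}\big]\ge e^{-w^\top M^{-1}w/2}\,\mathbb P(\zeta\in E).$$
The sets $w+E$ for $w\in\Lambda$ are disjoint, so $(1+\rho)\,\mathbb P(\zeta\in E)\le1$. Because $M_{ii}\le2$,
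$$\mathbb P(\zeta\notin E)\le2d\,e^{-\pi^2/(4\tau^2)}\le1/100 .$$

Hence $\rho\le1/99$ for every transcript, and also for $(b,M)=(0,I)$. It follows that $|d\mathbb P_c/d\mathbb P_{\rm G}-1|\le1/49$. Each $\mathbb P_c$ is thus within $1/98$ of $\mathbb P_{\rm G}$ in total variation, and the triangle inequality finishes the proof. ∎

### D.2 Proof of Theorem 7.1

**Part 1.** The uniform distribution on the pairs $(s_1,v)$ has $\Sigma_\nu=I/d$. Every feasible $\theta$ then has $\|\theta\|_2\le\min\{1,\eta\sqrt d\}$, which gives the upper bound.

For any $\nu$, the average of $v^\top\Sigma_\nu v$ over sign vectors is $\operatorname{tr}\Sigma_\nu\le1$. Choose $v$ with $v^\top\Sigma_\nu v\le1$. The vector $\theta=\min\{1,\eta\sqrt d\}\,v/\sqrt d$ is feasible and gives the matching lower bound.

**Parts 2 and 3.** We first show that the priors of Lemma 7.2 have different $\ell_1$ norms. Their coordinates are independent, and $\tau\to0$ as $d\to\infty$.

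The function $g(x)=xe^{-x^2/2}$ has $\int_0^\infty g=1$ and $g'(0)=1$, and all its derivatives are integrable. The Euler–Maclaurin formulas for the trapezoid and midpoint rules give
$$\tau\sum_{k\ge0}g(\tau k)=1-\frac{\tau^2}{12}+O(\tau^4),\qquad\tau\sum_{k\ge0}g\big(\tau(k+\tfrac12)\big)=1+\frac{\tau^2}{24}+O(\tau^4).$$
By Poisson summation, $\tau\sum_{k\in\mathbb Z}e^{-\tau^2(k+c)^2/2}=\sqrt{2\pi}+O(e^{-2\pi^2/\tau^2})$. For large $d$ we therefore have
$$\mathbb E_{p_{1/2}}|u_1|-\mathbb E_{p_0}|u_1|=\frac{\tau^2}{4\sqrt{2\pi}}+O(\tau^4)\ge\frac{\tau^2}{12}.$$

Also $\mathbb E_{p_c}u_1^2\to1$ as $\tau\to0$, so this moment is at most $2$ for large $d$. By the inequalities of Markov and Chebyshev, and since $d\tau^4\to\infty$, the following hold together with probability at least $24/25$ under each prior:
$$\|u\|_2^2\le100d,\qquad\big|\,\|u\|_1/d-\mathbb E_{p_c}|u_1|\,\big|\le\tau^2/48 .$$

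Set $\theta=u/(10\sqrt d)$. On these events $\|\theta\|_2\le1$, and the values $J^*=\kappa\|u\|_1/(10d)$ under the two priors lie in intervals at distance at least $\kappa\tau^2/240>2\varepsilon$. Thresholding an $\varepsilon$-accurate estimate therefore identifies the prior with error probability at most $1/5+1/25$ in each case. The two transcript laws must then be at distance at least $13/25$ in total variation.

A query with feature $\phi$ measures $u$ along $x=\phi/(10\sqrt d)$. In an episode, every coordinate of $x$ has magnitude $\kappa/(10d)$. In a simulator query to $\mathcal M_{\rm dense}$, the magnitude is at most $1/(10d)$. Lemma 7.2 thus applies to any algorithm with at most $d^2/\kappa^2$ episodes, or at most $d^2$ such queries. It bounds the distance by $1/49$, a contradiction.

**Part 4.** The lower bound follows from part 1 and Proposition 4.1.

For the upper bound, draw $m$ coordinates independently and uniformly. For each drawn $i$, average $md$ queries with feature $e_i$ to get $\hat\theta_i$. Output $\kappa$ times the average of the values $\sqrt d\,|\hat\theta_i|$.

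For uniform $i$, the variable $\sqrt d\,|\theta_i|$ has mean $\|\theta\|_1/\sqrt d$ and second moment at most one. Moreover $\sqrt d\,\mathbb E|\hat\theta_i-\theta_i|\le m^{-1/2}$. The expected error is therefore at most $2\kappa/\sqrt m$. By Markov's inequality, $m=\lceil(4000\kappa/\varepsilon)^2\rceil$ gives accuracy $\varepsilon/400$ with probability at least $4/5$. The number of queries is $m^2d=O(d\log^4d)$. ∎

### D.3 Proof of Corollary 7.3

For the upper bound, take $N=T^{1/(\alpha+2)}$ in (4).

For the lower bounds, use $\mathcal M_{\rm dense}$ with $\kappa=d^{-\alpha/2}$. Then $\Delta(\eta)\le\kappa(\eta\sqrt d)^\alpha=\eta^\alpha$. With $d=\lceil T^{1/(\alpha+2)}\rceil$, part 2 of Theorem 7.1 rules out accuracy $\kappa/(500\log(200d))$ in $T$ episodes. This accuracy is of order $T^{-\alpha/(2\alpha+4)}/\log T$. The condition on $A$ holds for large $T$, since $\log|\mathcal A|=d\log2$. For the simulator, take $d=\lceil\sqrt n\rceil$ and use part 3. ∎

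### D.4 Proof of Proposition 7.4

At the initial state, action $i\in[d]$ has input $e_i$. Other states provide every input in $\{0,1\}^d$. Let $\nu$ have independent Bernoulli($p$) coordinates.

If $\|w\|_1\le1$, then $\mathbb E_\nu[\,|\langle w,x-e_i\rangle|\mid x_i=1]\le p$. The positive part is 1-Lipschitz, so every $g\in\mathcal B$ satisfies
$$\big|g(e_i)-\mathbb E_\nu[g\mid x_i=1]\big|\le p.\tag{8}$$
By Cauchy–Schwarz, $|g(e_i)|\le p+\|g\|_{L^2(\nu)}/\sqrt p$. Taking $p=\eta^{2/3}$ gives $\Delta(\eta)\le2\eta^{2/3}$.

With a simulator, take $p=1/8$ and draw $C\log d$ inputs from $\nu$. By Hoeffding's inequality and a union bound, all $d$ conditional means of the reward are estimated within $1/8$ with probability at least $4/5$. By (8), the largest estimate is within $1/4$ of $J^*$.

With at most $d$ episodes, some action $i$ is played at most once in expectation under the zero reward. The reward $x\mapsto x_i$ lies in $\mathcal B$ and has $J^*=1$. The KL divergence between the two transcripts is at most $1/2$. As in Proposition 4.1, accuracy $1/4$ is impossible. ∎

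### D.5 Proof of Proposition 7.5

Before step $H$, the state records the actions taken so far. One secret sequence of $H-1$ actions leads to a goal state at step $H$, and all others lead to a dummy state. Let $\phi$ be the indicator of the goal, so that $r_h=\theta_h\phi$ with $|\theta_h|\le1$.

A point mass at the goal shows that $\Delta_P(\eta)\le\eta$. Since $J^*=\max\{\theta_H,0\}$, a constant number of simulator queries at the goal suffice.

Now choose the secret uniformly, and compare $\theta_H=0$ with $\theta_H=1$. The episodic transcripts can be coupled to agree until the goal is first reached. This happens within $n$ episodes with probability at most $n/2^{H-1}$. Accuracy $1/4$ requires total variation distance at least $3/5$, so $n\ge2^{H-2}$. ∎
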